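\documentclass{amsart}
\usepackage{amsfonts,amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{defn}[theorem]{Definition}
\numberwithin{equation}{section}
\def\R{\mathbb{R}}
\def\N{\mathbb{N}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\x{\mathbf{x}}
\def\z{\mathbf{z}}
\def\u{\mathbf{u}}
\def\v{\mathbf{v}}
\def\a{\mathbf{a}}
\def\c{\mathbf{c}}
\def\M{\mathbf{M}}
\def\G{\mathbf{G}}
\def\Y{\mathbf{Y}}
\def\cP{\mathcal{P}}
\begin{document}

\title[The balanced Christoffel function]{On the balanced Christoffel function and conditional distributions in data analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We reweight a probability measure on $\R^n$ so that the weight is as nearly proportional as possible to the resulting Christoffel function. With this weight, the ratio of the Christoffel functions of a joint law and of its marginal converges in measure to the Christoffel function of the conditional law. The marginal is arbitrary: it needs no density, no compact support and no moments. The response lies in a compact set, its degree is fixed, and its conditional moment matrices are assumed nonsingular. The result also holds almost surely for $N$ samples if the degree $t$ in the covariate satisfies $t\to\infty$ and $t^n=o(N)$. It yields a ratio limit theorem for any two equivalent probability measures and, once the pooled sample is added to each class, a universally consistent Christoffel classifier. Without the weight the limit theorem fails, even on a compact interval.
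\end{abstract}

\maketitle

\section{Introduction}
This note is about what Christoffel functions (CF) reveal on the conditional law of a response $y$ given a covariate $\x\in\R^n$, when nothing is known about the law $\phi$ of $\x$.

For supervised classification, Lasserre \cite{classif} proposed to assign $\x$ to the class with the largest CF at $\x$. He proved that this rule is eventually correct away from the class boundaries, if the classes are disjoint bounded open sets with densities bounded below. He left open the case of overlapping classes, as well as learning rates. Behind both lies one question. Divide the CF of the joint law by the CF of $\phi$. Does the ratio tend to the CF of the conditional law? When $y$ is a label, this limit is the posterior probability of $y$. In \cite{disint} a ratio of this type is shown to be the CF of an auxiliary measure, which is not identified with the conditional law.

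The limit theorems that we know of all restrict the measure or the points considered. The theorem of M\'at\'e, Nevai and Totik \cite{MNT} assumes Szeg\H{o}'s condition. Lubinsky \cite{Lub} proved $\Lambda^{g\phi}_t/\Lambda^\phi_t\to g$ in measure for compactly supported $\phi$ on $\R$ and $g$ bounded above and away from zero, but only where $\phi$ has a positive density. In several variables, \cite{KL} and the recent \cite{Huang} use regularity of the measure together with continuity of a density. Mollified kernels \cite{BHV} recover a density at interior points of the support. In statistical learning, by contrast, the standard since Stone \cite{Stone} is a guarantee for \emph{every} distribution.

\paragraph{Contribution}
We show that every hypothesis on $\phi$ can be dropped once $\phi$ is \emph{balanced}. For a measure that charges no algebraic hypersurface, this means multiplying it by the weight $w$ that solves
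\begin{equation}\label{fixed}
w\,=\,\tbinom{n+t}{n}\,\Lambda^{w\phi}_t\,.
\end{equation}
In general \eqref{fixed} has no solution, and we replace it by a maximum likelihood problem. The weight does not depend on $y$.

We first prove that the extremal polynomials of any balanced measure define a Markov kernel that nearly preserves $\phi$ and moves points very little, with bounds that do not depend on $\phi$ (Proposition \ref{prop-key}). We then answer the question above for the balanced CF, in the sense of convergence in measure. This holds for every $\phi$, for a bounded response of fixed degree with nonsingular conditional moment matrices, and for exact as well as empirical measures (Theorem \ref{th-main}). In particular, balanced CFs recover the Radon--Nikodym derivative of any two equivalent probability measures on $\R^n$ (Corollary \ref{cor-ratio}).

For classification, the balanced version of the rule of \cite{classif} reaches the Bayes risk if the labels are deterministic or if all posterior probabilities are positive. After the pooled sample is added to each class, it does so for every distribution, and it has explicit rates under a H\"older or a margin condition (Theorem \ref{th-class}). Finally, two examples on the line show that the weight is needed (Proposition \ref{prop-fail}).

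Equation \eqref{fixed} itself is not new. It is Tyler's scatter equation \cite{Tyler} for the vector of monomials, and it defines Donaldson's $\nu$-balanced metrics \cite{Don}, whose potentials converge for measures of finite energy \cite{BBGZ}. The Markov kernel is Nevai's operator \cite{Nevai}, or Berezin transform; see \cite{IKPS} for its link with balanced metrics. Lemma \ref{lem-reach} is a variant of Barthe's scaling theorem \cite{Barthe}, and Lemma \ref{lem-growth} rests on a weak form of Macaulay's bound for Hilbert functions. Proposition \ref{prop-key}(d) adapts an argument on log-optimal portfolios \cite{BC}. Combining a one-sided bound with a total mass is a standard device for Bergman kernels \cite{Berman}.

\subsection{Notation, definitions and preliminary results}
We write $\R[\x]_t$ for the polynomials of degree at most $t\geq1$, $s(t)=\binom{n+t}{n}$ for the dimension of this space, and $\v_t(\x)$ for its monomial basis. Note that $s(2t)\leq2^ns(t)$. The moment matrix of $\nu$ is $\M_t(\nu)=\int\v_t\v_t^T\,d\nu$. For $A\subset\R^n$, let $h_t(A):=\dim{\rm span}\,\v_t(A)$. This is also the dimension of the restriction of $\R[\x]_t$ to $A$. All sets and functions are Borel.

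\paragraph{Christoffel function}
Let $E$ be a finite-dimensional space of functions that contains the constants, all square integrable for a measure $\nu\neq0$. The CF of $(E,\nu)$ is
\[\Lambda(z)\,:=\,\inf\Big\{\int p^2\,d\nu:\ p\in E,\ p(z)=1\Big\}\,,\]
denoted $\Lambda^\nu_t$ when $E=\R[\x]_t$. Take a basis of $E$ made of orthonormal functions $P_i$ and of $\nu$-null functions $S_l$. Then
\begin{equation}\label{formula}
\Lambda=\Big(\sum_iP_i^2\Big)^{-1}\ \mbox{ on }\Big\{\sum_lS_l^2=0\Big\}\,,\qquad\Lambda=0\ \mbox{ elsewhere.}
\end{equation}
The first set has full measure, and there the infimum is attained by $p_z=\Lambda(z)\sum_iP_i(z)P_i$. Choosing the $P_i$ to be also orthogonal on a given set $A$ shows that
\begin{equation}\label{rank}
\int_A\Lambda^{-1}\,d\nu\,\leq\,\dim E\vert_A\,.
\end{equation}

\paragraph{Tyler's theorem}
Let $\nu$ be a probability measure on $\R^s\setminus\{0\}$ such that $\nu(L)<\dim L/s$ for every subspace $L$ with $0<\dim L<s$. Then there is a matrix $\Sigma\succ0$ with
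\begin{equation}\label{tyler}
\Sigma\,=\,s\int\frac{\u\u^T}{\u^T\Sigma^{-1}\u}\,d\nu(\u)\,;
\end{equation}
see \cite{Tyler} and, for general measures, \cite{DPS}.

\paragraph{Uniform law of large numbers}
Let $\mathcal A$ consist of Boolean combinations of at most four sets $\{f>0\}$, with $f$ in a fixed vector space of dimension $V$. Then $\mathcal A$ has VC dimension $O(V)$. For the empirical measure $\nu^N$ of $N$ independent draws from $\nu$, the quantity $\Delta=\sup_{A\in\mathcal A}\vert\nu^N(A)-\nu(A)\vert$ satisfies
\begin{equation}\label{VC}
\E\,\Delta\,\leq\,C\sqrt{V/N}\,,\qquad\P(\Delta>\E\,\Delta+\varepsilon)\,\leq\,e^{-2N\varepsilon^2}\,;
\end{equation}
see \cite[Chapters 2--4]{DL}. Hence $\Delta\to0$ almost surely if $V=o(N)$. Throughout, $C$ denotes absolute constants.

\subsection{Setting}
Let $\Y$ be a compact subset of a Euclidean space, and let
\[d\mu(\x,y)\,=\,\varphi(dy\vert\x)\,\phi(d\x)\]
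be any probability measure on $\R^n\times\Y$. Fix a degree $k$. Let $F$ be the restriction of $\R[y]_k$ to $\Y$, with dimension $\kappa$ and basis $\psi(y)\in\R^\kappa$. The conditional moment matrix and the conditional CF are
\[\G(\x):=\int\psi\psi^T\,\varphi(dy\vert\x)\,,\qquad\lambda(\x,y):=\min\{\c^T\G(\x)\,\c:\ \c^T\psi(y)=1\}\,.\]
As in \cite{classif}, we bound the degrees in $\x$ and $y$ separately, and write $\hat\Lambda_t$ for the CF of the space $\R[\x]_t\otimes F$. A \emph{weight} for $(\phi,t)$ is a function $w:\R^n\to(0,\infty)$ with $\int\vert\v_t\vert^2w\,d\phi<\infty$. We study the ratio
\begin{equation}\label{ratio}
D(\x,y)\,:=\,\hat\Lambda^{w\mu}_t(\x,y)\,/\,\Lambda^{w\phi}_t(\x)\,\in\,[0,1]\,,\qquad\mbox{with }0/0:=0\,.
\end{equation}

Classification is the case $\Y=[m]=\{1,\ldots,m\}$ and $k=m-1$. Then $F$ consists of all functions on $\Y$, and we take for $\psi$ the indicators of the labels. With $\eta_j(\x):=\varphi(\{j\}\vert\x)$ and $\phi_j:=\eta_j\phi$,
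\begin{equation}\label{finite}
\G={\rm diag}(\eta_1,\ldots,\eta_m)\,,\qquad\lambda(\x,j)=\eta_j(\x)\,,\qquad\hat\Lambda^{w\mu}_t(\x,j)=\Lambda^{w\phi_j}_t(\x)\,.
\end{equation}
The last identity, due to \cite{classif}, holds because the polynomials $p(\cdot,i)$, $i\neq j$, can be taken to be zero in the infimum.

\section{Main result}
We begin with balanced weights for a single measure. We then prove the limit theorem, treating exact and empirical measures together, and apply it to classification.

\subsection{The balanced CF of an arbitrary measure}
Let $\phi$ be any probability measure on $\R^n$. For a weight $w$, put
\[\beta_w\,:=\,w/\Lambda^{w\phi}_t\,,\qquad\Phi(t)\,:=\,\sup_w\int\log\beta_w\,d\phi\,.\]
By \eqref{rank}, $\beta_w$ belongs to the convex set
\[\cP_t\,:=\,\Big\{\beta\geq0:\ \int_A\beta\,d\phi\leq h_t(A)\ \mbox{ for all }A\subset\R^n\Big\}\,.\]
So $\Phi(t)\leq\log s(t)$ by Jensen's inequality. The weight $w=\vert\v_t\vert^{-2}$ has $\M_t(w\phi)\preceq\mathbf I$ and hence $\beta_w\geq1$. Therefore $\Phi(t)\geq0$.

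\begin{defn}
Let $0\leq\delta\leq1/4$. A weight $w$ is \emph{$\delta$-balanced} for $(\phi,t)$ if $\int\log\beta_w\,d\phi\geq\Phi(t)-\delta$.
\end{defn}

Such weights exist for every $\delta>0$, and $\log\beta_w$ is then integrable. Suppose that $\phi$ charges no algebraic hypersurface, or is the empirical measure of $N>s(t)$ draws from such a law. Then \eqref{tyler} applies (almost surely) to the image of $\phi$ under $\v_t$. The weight $w=1/(\v_t^T\Sigma^{-1}\v_t)$ has $\beta_w\equiv s(t)$, so it is $0$-balanced and solves \eqref{fixed}. Tyler's iteration for computing it reads $w\leftarrow s(t)\Lambda^{w\phi}_t$.

\begin{lemma}\label{lem-reach}
$\Phi(t)=\sup\{\int\log\beta\,d\phi:\ \beta\in\cP_t\}$.
\end{lemma}
\begin{proof}
Only ``$\geq$'' needs proof. Let $\beta\in\cP_t$, which we may assume positive and finite everywhere. Let $0<\theta<1$ and $s=s(t)$. Take the image of $\theta\beta\phi/s$ under $\v_t$, and add a multiple of the uniform measure on the unit sphere to obtain a probability measure $\nu$. For a subspace $L$ with $0<\dim L<s$,
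\[\nu(L)\,\leq\,\theta\,h_t(\v_t^{-1}(L))/s\,<\,\dim L/s\,.\]
Let $\Sigma$ solve \eqref{tyler} and put $w:=\theta\beta/(\v_t^T\Sigma^{-1}\v_t)$. Discarding the spherical part of \eqref{tyler} gives $\M_t(w\phi)\preceq\Sigma$. Hence $w$ is a weight and $\Lambda^{w\phi}_t\leq1/(\v_t^T\Sigma^{-1}\v_t)$, that is, $\beta_w\geq\theta\beta$. Let $\theta\uparrow1$.
\end{proof}

\begin{lemma}\label{lem-growth}
$\Phi(t)-\log s(t)$ is nonincreasing in $t$. In particular, $\Phi(t+r)\leq\Phi(t)+nr/t$ for every $r\in\N$.
\end{lemma}
\begin{proof}
Fix $A\subset\R^n$. Let $O\subset\N^n$ be the exponents of the standard monomials of the ideal of $A$, for a graded monomial order. The set $O$ is downward closed, and $h_t(A)$ is the cardinality of
\[O_t\,:=\,\{(t-\vert\alpha\vert,\alpha):\ \alpha\in O,\ \vert\alpha\vert\leq t\}\,\subset\,\N^{n+1}\,;\]
see \cite[Chapter 9]{CLO}. Lowering a positive entry of $a\in O_{t+1}$ by one gives an element of $O_t$. Therefore
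\[(t+1)\,h_{t+1}(A)=\sum_{a\in O_{t+1}}\sum_{i=0}^na_i\,\leq\,\sum_{b\in O_t}\sum_{i=0}^n(b_i+1)=(t+n+1)\,h_t(A)\,.\]
Since $s(t+1)/s(t)=1+n/(t+1)$, this shows that $\frac{s(t)}{s(t+1)}\cP_{t+1}\subset\cP_t$. Now apply Lemma \ref{lem-reach}.
\end{proof}

\paragraph{A Markov kernel}
Let $p_\x$ be the extremal polynomial for $\Lambda^{w\phi}_t(\x)$. For $\phi$-almost every $\x$,
\[Bf(\x)\,:=\,\Lambda^{w\phi}_t(\x)^{-1}\int f\,p_\x^2\,w\,d\phi\]
is the mean of $f$ under a probability measure $B(\x,\cdot)$. Let $X$ have law $\phi$ and, given $X$, let $X'$ have law $B(X,\cdot)$. On any Euclidean space, let
\[d(\x,\z)^2\,:=\,1-\frac{(1+\langle\x,\z\rangle)^2}{(1+\vert\x\vert^2)(1+\vert\z\vert^2)}\,.\]
Thus $d$ is the sine of the angle between $(1,\x)$ and $(1,\z)$, the usual metric of projective space.

\begin{proposition}\label{prop-key}
Let $w$ be $\delta$-balanced for $(\phi,t)$.

(a) If $\vert f\vert\leq1$ then $\vert\E f(X')-\E f(X)\vert\leq2\sqrt\delta$.

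(b) For every polynomial map $\a:\R^n\to\R^l$ of degree at most $r$,
\[\E\,d(\a(X),\a(X'))^2\,\leq\,nr/t+\delta\,.\]

(c) If the support of $\phi$ has diameter at most $1$, then for $0<a\leq1$,
\[\P(\vert X-X'\vert>a)\,\leq\,6n/(at)+2\delta\,.\]

(d) If $\beta\in\cP_t$ and $L\geq1$ then $\int\min(\beta/\beta_w,L)\,d\phi\leq1+2L\sqrt\delta$.
\end{proposition}
\begin{proof}
We may assume $\delta>0$. Let $u>0$ be such that $uw$ is a weight for $(\phi,t+r)$, and let $q_\x$ be a polynomial of degree at most $r$ with $q_\x(\x)=1$. The test polynomial $p_\x q_\x$ gives
\[\Lambda^{uw\phi}_{t+r}(\x)\,\leq\,\Lambda^{w\phi}_t(\x)\,B(uq_\x^2)(\x)\,.\]
Take logarithms, integrate, and use Lemma \ref{lem-growth}:
\begin{equation}\label{master}
\int\log\frac{u(\x)}{B(uq_\x^2)(\x)}\,d\phi(\x)\,\leq\,\Phi(t+r)-\Phi(t)+\delta\,\leq\,\frac{nr}{t}+\delta\,.
\end{equation}
In each use below, the integrand is bounded or nonnegative. We also use $a-a^2\leq\log(1+a)\leq a$ for $a\geq-1/2$.

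(a) Take $r=0$ and $u=1\pm\sqrt\delta f$. Then \eqref{master} gives $\pm\sqrt\delta\int(f-Bf)\,d\phi\leq2\delta$.

(b) By dominated convergence, we may append to $\a$ the components $\varepsilon\v_r$ and let $\varepsilon\downarrow0$ at the end. Put
\[u:=\frac1{1+\vert\a\vert^2}\,,\qquad q_\x(\z):=\frac{1+\langle\a(\x),\a(\z)\rangle}{1+\vert\a(\x)\vert^2}\,.\]
Since $\vert\v_{t+r}\vert\leq\vert\v_t\vert\,\vert\v_r\vert$, the function $uw$ is a weight for $(\phi,t+r)$. Moreover $u(\z)q_\x(\z)^2/u(\x)=1-d(\a(\x),\a(\z))^2$. The claim follows from \eqref{master} and $-\log(1-a)\geq a$.

(c) Take $u=1$ and $l=\lceil1/a\rceil\leq2/a$. Writing $\vert\z-\x\vert=\sin\vartheta$, let
\[q_\x(\z)\,:=\,\frac{\sin((2l+1)\vartheta)}{(2l+1)\sin\vartheta}\,,\]
a polynomial of degree $2l$ in $\z$. On the support, $q_\x^2\leq1$, and $q_\x(\z)^2\leq1/4$ if $\vert\z-\x\vert>a$. So \eqref{master} gives $\frac34\,\P(\vert X-X'\vert>a)\leq2nl/t+\delta$.

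(d) Let $\theta=\sqrt\delta/L$ and $\rho=\min(\beta/\beta_w,L)$. Since $(1-\theta)\beta_w+\theta\beta\in\cP_t$, Lemma \ref{lem-reach} gives
\[\delta\,\geq\,\int\log(1+\theta(\rho-1))\,d\phi\,\geq\,\theta\int(\rho-1)\,d\phi-\theta^2L^2\,,\]
which is the claim.
\end{proof}

\subsection{Recovering the conditional distribution}
We consider two regimes.
\begin{itemize}
\item \emph{Ideal.} Here $\tilde\mu=\mu$, the weight is $\delta_t$-balanced for $(\phi,t)$, $t\to\infty$ and $\delta_t\to0$.
\item \emph{Empirical.} Here $\tilde\mu$ is the empirical measure of $N\geq2$ independent pairs $(\x_i,y_i)$ with law $\mu$, and $\phi^N$ is its marginal. The weight is $N^{-2}$-balanced for $(\phi^N,t)$ and is chosen measurably from $\x_1,\ldots,\x_N$ alone. Limits are taken as $N\to\infty$, with deterministic degrees $t=t_N$ such that
\begin{equation}\label{degree}
t_N\to\infty\,,\qquad s(t_N)/N\to0\,,
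\end{equation}
and each limit statement is meant almost surely.
\end{itemize}
In both regimes $d\tilde\mu=\tilde\varphi(dy\vert\x)\,\tilde\phi(d\x)$, and $D$, $B$, $\cP_t$ and $(X,X')$ are built from $\tilde\mu$. The functions $\G$, $\lambda$ and $\eta_j$ always refer to $\mu$.

\begin{lemma}\label{lem-average}
Let $f:\Y\to[0,1]$. Let $\bar f$ and $\tilde f$ be its conditional means under $\varphi$ and $\tilde\varphi$, and put $e(f):=\int\vert B\tilde f-\bar f\vert\,d\tilde\phi$. Then $e(f)\to0$ in both regimes. In the empirical regime, for all $N$ and $t$,
\[\E\,e(f)\,\leq\,\E\vert\bar f(X')-\bar f(X)\vert+\sqrt{s(t)/N}\,.\]
\end{lemma}
\begin{proof}
Fix $\varepsilon>0$. Choose a continuous compactly supported $g:\R^n\to[0,1]$ with $\int\vert\bar f-g\vert\,d\phi\leq\varepsilon$. It extends continuously to projective space, which is compact. So $\vert g(\x)-g(\z)\vert\leq\varepsilon+K\,d(\x,\z)^2$ for some constant $K$. By Proposition \ref{prop-key}(a), and (b) with $\a(\x)=\x$,
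\[\int\vert B\bar f-\bar f\vert\,d\tilde\phi\,\leq\,2\int\vert\bar f-g\vert\,d\tilde\phi+2\sqrt\delta+\varepsilon+K(n/t+\delta)\,.\]
The upper limit is at most $3\varepsilon$, by the law of large numbers in the empirical regime. So the left side tends to zero, which settles the ideal regime. It is also at most the mean of $\vert\bar f(X')-\bar f(X)\vert$ given the sample.

In the empirical regime it remains to bound
\[Z:=\int\vert B\tilde f-B\bar f\vert\,d\phi^N=\frac1N\sum_i\Big\vert\sum_lW_{il}\,(f(y_l)-\bar f(\x_l))\Big\vert\,,\]
where $W_{il}:=p_{\x_i}(\x_l)^2\,w(\x_l)/(N\Lambda^{w\phi^N}_t(\x_i))$. The definition of the CF at $\x_l$ gives $W_{il}\leq\beta_w(\x_l)/N$. Proposition \ref{prop-key}(a), applied to the indicator of $\{\x_l\}$, gives $\sum_iW_{il}\leq3$; this also holds for repeated points, as they have equal columns. Hence
\[\frac1N\sum_{i,l}W_{il}^2\,\leq\,\frac3N\int\beta_w\,d\phi^N\,\leq\,\frac{3s(t)}N\,.\]
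Given the $\x_i$, the variables $f(y_l)-\bar f(\x_l)$ are independent and centered, with variance at most $1/4$. So the conditional mean of $Z$ is at most $\sqrt{s(t)/N}$. Changing one $y_l$ changes $Z$ by at most $3/N$. The bounded differences inequality and the Borel--Cantelli lemma then give $Z\to0$.
\end{proof}

\begin{theorem}\label{th-main}
Let $\mu$ be any probability measure on $\R^n\times\Y$, with $\Y$ compact and $k$ fixed. In both regimes:

(i) For every $y\in\Y$, $(D(\cdot,y)-\lambda(\cdot,y))_+\to0$ in $\phi$-measure.

(ii) For every $a>0$, $\limsup\mu(\{D\leq a\})\leq\kappa a$.

(iii) If $\G(\x)$ is nonsingular for $\phi$-almost every $\x$, then
\[\frac{\hat\Lambda^{w\tilde\mu}_t(\x,y)}{\Lambda^{w\tilde\phi}_t(\x)}\,\longrightarrow\,\lambda(\x,y)\,=\,\Lambda^{\varphi(\cdot\vert\x)}_k(y)\qquad\mbox{in $\mu$-measure.}\]
\end{theorem}
\begin{proof}
\emph{An upper bound.} Let $\tilde\G$ be the conditional moment matrix of $\tilde\mu$. The test functions $p_\x\otimes\c^T\psi$ give, for $\tilde\phi$-almost every $\x$ and all $y$,
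\begin{equation}\label{upper}
D(\x,y)\,\leq\,\min\{\c^T(B\tilde\G)(\x)\,\c:\ \c^T\psi(y)=1\}\,.
\end{equation}
The entries of $\psi\psi^T$ are bounded, so Lemma \ref{lem-average} gives $\int\Vert B\tilde\G-\G\Vert\,d\tilde\phi\to0$. For $\varepsilon>0$, define $\lambda_\varepsilon$ like $\lambda$, with $\G+\varepsilon\mathbf I$ in place of $\G$. Then
\begin{equation}\label{upper2}
\tilde\phi(\{\x:\ D(\x,y)>\lambda_\varepsilon(\x,y)\mbox{ for some }y\})\,\to\,0\,.
\end{equation}

\emph{A lower bound in the mean.} Let
\[\beta(\x)\,:=\,\frac{w(\x)}\kappa\int\hat\Lambda^{w\tilde\mu}_t(\x,y)^{-1}\,\tilde\varphi(dy\vert\x)\,.\]
The restriction of $\R[\x]_t\otimes F$ to $A\times\Y$ has dimension $\kappa\,h_t(A)$. So $\beta\in\cP_t$ by \eqref{rank}. Also $\kappa\beta/\beta_w=\int D^{-1}\,\tilde\varphi(dy\vert\x)$. Proposition \ref{prop-key}(d) and the concavity of $\min(\cdot,L)$ yield
\begin{equation}\label{lower}
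\int\min(1/D,L)\,d\tilde\mu\,\leq\,\kappa+2L\sqrt\delta\,,\qquad\forall L\geq\kappa\,.
\end{equation}

\emph{From $\tilde\mu$ to $\mu$.} By \eqref{formula}, $D=P/Q$ on a set $\{S=0\}$, where $Q>0$, and $D=0$ elsewhere. The functions $P,Q,S\geq0$ lie in a fixed space $\mathcal V$ that contains the constants and has dimension at most $\kappa^2s(2t)$. For a fixed function $\gamma$, the sets $\{D>\gamma\}$ and $\{D<\gamma\}$ are therefore Boolean combinations of positivity sets of elements of $\mathcal V+\gamma\mathcal V$. The same holds for their sections at a fixed $y$.

In the empirical regime $s(2t)=o(N)$. So by \eqref{VC} we may replace $\tilde\mu$ by $\mu$, and $\tilde\phi$ by $\phi$, on these sets, uniformly over constant $\gamma$. Thus in both regimes \eqref{upper2} gives
\begin{equation}\label{upper3}
\mu(\{D>\lambda_\varepsilon\})\to0\,,\qquad\phi(\{D(\cdot,y)>\lambda_\varepsilon(\cdot,y)\})\to0\,.
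\end{equation}
The integral in \eqref{lower} equals $\int_0^L\tilde\mu(\{D<1/a\})\,da$, so also
\begin{equation}\label{lower2}
\limsup\int\min(1/D,L)\,d\mu\,\leq\,\kappa\,,\qquad\forall L>0\,.
\end{equation}

\emph{End of the proof.} As $\lambda_\varepsilon\downarrow\lambda$ pointwise when $\varepsilon\downarrow0$, \eqref{upper3} proves (i). It also shows that $(D-\lambda)_+\to0$ in $\mu$-measure. Markov's inequality and \eqref{lower2} with $L=1/a$ prove (ii).

In case (iii) we have $1/\lambda=\psi^T\G^{-1}\psi$, and so $\int\lambda^{-1}\,d\mu=\kappa$. Let
\[U_L\,:=\,\min(1/D,L)-\min(1/\lambda,L)\,.\]
Its negative part is bounded and tends to zero in $\mu$-measure. Hence, by \eqref{lower2},
\[\limsup\int\vert U_L\vert\,d\mu\,\leq\,\kappa-\int\min(1/\lambda,L)\,d\mu\,.\]
The left side is nondecreasing in $L$, and the right side tends to zero as $L\to\infty$. So $U_L\to0$ in $L^1(\mu)$ for every $L$. Since $0<\lambda\leq1$ almost everywhere, (iii) follows.
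\end{proof}

\begin{corollary}\label{cor-ratio}
Let $\nu_1,\nu_2$ be any two mutually absolutely continuous probability measures on $\R^n$, and let $\phi=(\nu_1+\nu_2)/2$. If $w_t$ is $\delta_t$-balanced for $(\phi,t)$ and $\delta_t\to0$, then
\[\Lambda^{w_t\nu_1}_t\,/\,\Lambda^{w_t\nu_2}_t\,\longrightarrow\,d\nu_1/d\nu_2\qquad\mbox{in $\phi$-measure.}\]
\end{corollary}
\begin{proof}
Apply Theorem \ref{th-main}(iii) and \eqref{finite} with $m=2$ and $\phi_j=\nu_j/2$.
\end{proof}

\subsection{Application to supervised classification with arbitrary labels}
We now take $\Y=[m]$ in the empirical regime. Let $\phi^N_j:=\frac1N\sum_{y_i=j}\delta_{\x_i}$, and for $\tau\in\{0,1\}$ define
\begin{equation}\label{rule}
\hat f_\tau(\x)\,:=\,\arg\max_{j\in[m]}\,\Lambda^{w(\phi^N_j+\tau\phi^N)}_t(\x)\,,
\end{equation}
with ties given to the smallest label. So $\hat f_0$ is the rule of \cite{classif} applied to the balanced sample, with each class carrying its empirical mass. The added term in $\hat f_1$ plays the role of the regularizing measure in \cite{Marx}.

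The excess of the misclassification probability of $\hat f$ over the Bayes risk is $\mathcal E(\hat f)=\int(\max_j\eta_j-\eta_{\hat f})\,d\phi$. Whenever $\hat f=\arg\max_j\hat\eta_j$, we have
\begin{equation}\label{plug}
\mathcal E(\hat f)\,\leq\,\sum_j\int\vert\hat\eta_j-\eta_j\vert\,d\phi\,.
\end{equation}

\begin{theorem}\label{th-class}
Let $\mu$ be any probability measure on $\R^n\times[m]$.

(i) Assume \eqref{degree}. If all $\eta_j$ are positive $\phi$-a.e., or if all take values in $\{0,1\}$, then $\mathcal E(\hat f_0)\to0$ almost surely.

(ii) Assume only \eqref{degree}. Then $\mathcal E(\hat f_1)\to0$ almost surely.

(iii) For all $N\geq2$ and $t\geq1$,
\[\E\,\mathcal E(\hat f_1)\,\leq\,16\,m\,b+C\,m\sqrt{s(2t)/N}\]
in each of the following two cases.
\begin{itemize}
\item The support of $\phi$ has diameter at most $1$, and $\vert\eta_j(\x)-\eta_j(\z)\vert\leq H\vert\x-\z\vert^\alpha$ for all $j$, with $0<\alpha<1$. Here $b=H\,\big((6n/t)^\alpha/(1-\alpha)+2N^{-2}\big)$.
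\item Each $\eta_j$ depends only on the sign of a polynomial $P$ of degree $r$, and $0<\gamma\leq\vert P\vert\leq1$ holds $\phi$-a.e. Here $b=5\log_2(2/\gamma)\,(nr/t+N^{-2})$.
\end{itemize}
\end{theorem}
\begin{proof}
(i) By \eqref{finite}, $\hat f_0(\x)=\arg\max_jD(\x,j)$. Suppose that all $\eta_j$ are positive. Then $\phi\ll\phi_j$, so Theorem \ref{th-main}(iii) gives $D(\cdot,j)\to\eta_j$ in $L^1(\phi)$, and \eqref{plug} applies. If the labels are deterministic, then for every $a>0$,
\[\mathcal E(\hat f_0)\,\leq\,\mu(\{D\leq a\})+\sum_j\phi(\{\eta_j=0,\ D(\cdot,j)>a\})\,.\]
By Theorem \ref{th-main}(i) and (ii), the upper limit is at most $ma$.

(ii) Fix $j$. Let $g=1+\eta_j$ and $\tilde g=1+d\phi^N_j/d\phi^N$. Put $R:=\Lambda^{w\tilde g\phi^N}_t/\Lambda^{w\phi^N}_t$, and $R:=1$ where both terms vanish. These three functions take values in $[1,2]$, and $\hat f_1$ maximizes $\hat\eta_j:=R-1$ over $j$.

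The test polynomial $p_\x$ gives $R\leq B\tilde g$ on the sample. Hence $(1/g-1/R)_+\leq\vert B\tilde g-g\vert$ there. Proposition \ref{prop-key}(d), with $\beta=\beta_{w\tilde g}$ and $L=2$, gives $\int\tilde g/R\,d\phi^N\leq1+4/N$. Using $\vert a\vert=a+2(-a)_+$, we obtain
\begin{align}
\int\vert R-g\vert\,d\phi^N&\leq\,4\int\tilde g\,\Big\vert\frac1R-\frac1g\Big\vert\,d\phi^N\notag\\
&\leq\,16\,e(1_{\{j\}})+\frac{16}N+4\,\Big\vert1-\frac1N\sum_i\frac{1+1_{\{j\}}(y_i)}{g(\x_i)}\Big\vert\,.\label{insample}
\end{align}
The last average is over independent bounded variables with mean one. So, by Lemma \ref{lem-average}, the right side tends to zero almost surely.

By \eqref{formula}, the sets $\{\vert R-g\vert>a\}$ are Boolean combinations of four positivity sets of elements of $\R[\x]_{2t}+g\,\R[\x]_{2t}$. Integrating over $a\in(0,1)$ gives
\begin{equation}\label{outsample}
\int\vert\hat\eta_j-\eta_j\vert\,d\phi\,\leq\,\int\vert R-g\vert\,d\phi^N+\Delta\,,
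\end{equation}
with $\Delta$ as in \eqref{VC} and $V\leq2s(2t)$. Now use \eqref{plug}.

(iii) Take expectations in \eqref{insample} and \eqref{outsample}. By Lemma \ref{lem-average} it suffices to show that $\E\vert\eta_j(X')-\eta_j(X)\vert\leq b$. In the first case, Proposition \ref{prop-key}(c) gives
\[\E\vert X-X'\vert^\alpha\,\leq\,\int_0^\infty\alpha a^{\alpha-1}\min\Big(1,\frac{6n}{at}\Big)\,da+2\delta\,=\,\frac{(6n/t)^\alpha}{1-\alpha}+2\delta\,.\]
In the second case, suppose that $P(X)$ and $P(X')$ have opposite signs. For some integer $0\leq i\leq\log_2(1/\gamma)$, the larger of $2^i\vert P(X)\vert$ and $2^i\vert P(X')\vert$ lies in $(1/2,1]$. The angle between $(1,2^iP(X))$ and $(1,2^iP(X'))$ then lies between $\arctan(1/2)$ and $\pi/2$, so that $d(2^iP(X),2^iP(X'))^2\geq1/5$. Apply Proposition \ref{prop-key}(b) to each $2^iP$ and sum over $i$.
\end{proof}

Condition \eqref{degree} is Stone's condition for the nearest neighbor rule, with $N/s(t)$ as the number of neighbors. In the H\"older case, $t\asymp N^{1/(2\alpha+n)}$ gives the rate $N^{-\alpha/(2\alpha+n)}$, which is minimax \cite{AT}. In the second case, a degree of order $\log(2/\gamma)$ suffices for fixed $n$, $r$, $m$ and accuracy, whatever the distribution.

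\subsection{The case where no weight is used}
The next examples have two classes, $n=1$, and $0.05\leq\eta_j\leq0.95$. They concern the ideal unweighted rule
\[f_{t,\tau}\,:=\,\arg\max_j\,\Lambda^{\phi_j+\tau\phi}_t\,,\qquad\tau\in\{0,1\}\,.\]
They show that Corollary \ref{cor-ratio} and Theorem \ref{th-main}(iii) are false for $w\equiv1$, and that adding $\phi$ to each class is no substitute for balancing.

\begin{proposition}\label{prop-fail}
(i) Let $\phi$ be lognormal. For a suitable $\eta_1$, there is an interval of positive measure on which $f_{t,\tau}$ differs from the Bayes rule for all $t$ and both $\tau$.

(ii) There are a compactly supported $\phi$ and a function $\eta_1$ such that, for infinitely many $t$ and both $\tau$, $f_{t,\tau}$ differs from the Bayes rule on a set of measure at least $3/4$.
\end{proposition}
\begin{proof}
(i) The lognormal moment problem is indeterminate, so $1/\Lambda^\phi_t$ is bounded on compact sets, uniformly in $t$ \cite{Akh}. Choose an interval $I\subset(0,\infty)$ with $\int_I(\Lambda^\phi_t)^{-1}d\phi\leq1/4$ for all $t$. Let $\eta_1=1/4$ on $I$ and $\eta_1=3/4$ elsewhere. For every polynomial $p$,
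\[\int p^2\,d(\phi_1-\phi_2)\,=\,\frac12\int p^2\,d\phi-\int_Ip^2\,d\phi\,\geq\,\frac14\int p^2\,d\phi\,.\]
So $f_{t,\tau}\equiv1$, whereas the Bayes rule selects class $2$ on $I$.

(ii) We choose numbers $r_l\in(0,1)$ inductively, with $r_{l+1}\leq8^{-l-1}r_l^2$. With independent fair signs, let $\nu$ be the law of $\sum_{l\geq1}\pm r_l$, and let $\sigma_l$ be the law of $\sum_{i<l}\pm r_i\pm2^lr_l$. Put
\[\sigma:=\sum_{l\geq1}4^{-l}\sigma_l\,,\qquad\phi:=\tfrac34(\nu+\sigma)\,.\]
Let $\eta_1=0.05$ at the atoms of $\sigma$ and $\eta_1=0.55$ elsewhere. As $\nu$ has no atoms, the Bayes rule selects class $1$ $\nu$-almost everywhere. We have $\phi_j+\tau\phi=\frac34(a\nu+b\sigma)$, where
\[(a,b)=(\tau+0.55,\,\tau+0.05)\mbox{ if }j=1\,,\qquad(a,b)=(\tau+0.45,\,\tau+0.95)\mbox{ if }j=2\,.\]

Suppose that $r_1,\ldots,r_{l-1}$ are fixed. Let $\Gamma=\{\sum_{i<l}\pm r_i\}$, and let $A$ be the set of atoms of $\sigma_1,\ldots,\sigma_{l-1}$, which is disjoint from $\Gamma$. Let $t=2\vert\Gamma\vert+\vert A\vert-1$. Consider the Hermite basis of $\R[x]_t$ dual to the functionals $p(c)$ and $r_l\,p'(c)$ for $c\in\Gamma$, and $p(z)$ for $z\in A$.

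Let $r_l\to0$, and use the coordinate $\xi=(x-c)/r_l$ near $c\in\Gamma$. Uniformly for bounded $\xi$, the two basis polynomials attached to $c$ tend to $1$ and $\xi$, and all the others tend to zero. The part of $\vert\Gamma\vert(a\nu+b\sigma)$ near $c$ has bounded support in $\xi$. It tends to the symmetric measure with mass $a+b\,4^{-l}/3$ on $\{\pm1\}$ and mass $b\,4^{-l}$ on $\{\pm2^l\}$, uniformly in the later choices $r_{l+1},r_{l+2},\ldots$. So the Gram matrix of the basis tends to a positive diagonal matrix. If $r_l$ is small enough, then for all four pairs $(a,b)$,
\[\frac{1}{\vert\Gamma\vert\,\Lambda^{a\nu+b\sigma}_t}\,=\,\frac1a+\frac1{a+b}+O(4^{-l})\qquad\mbox{on the support of }\nu\,.\]
For $\tau=0$ the main term is $3.48\ldots$ if $j=1$ and $2.93\ldots$ if $j=2$. For $\tau=1$ the values are $1.02\ldots$ and $0.98\ldots$. So for all large $l$, $f_{t,\tau}=2$ on the support of $\nu$.
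\end{proof}

\section{Conclusion}
After balancing, ratios of Christoffel functions recover nondegenerate conditional Christoffel functions of a bounded response, whatever the law of the covariate. The reason is that the optimal likelihood $\Phi(t)$ cannot grow faster than $\log s(t)$.

The approach has limits. The weight is computed from the sample and not from its moments alone, and the matrices still have size $\binom{n+t}{n}$. We prove convergence in measure only, and do not know whether it holds almost everywhere. When $\G$ is singular on a set of positive measure, Theorem \ref{th-main} bounds the ratio but does not identify a limit. Accordingly, we do not claim that $\hat f_0$ is consistent when the classes overlap only in part.

\end{document}
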